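\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{eg}{Example}

\newcommand{\X}{\mathbf{X}}
\newcommand{\HH}{\mathbb{H}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{A Resampling Proof of the Lower Bound for\\ Density Estimation on Symmetric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the minimax $L_2$-risk for estimating a density in a Sobolev ball of order $\alpha$, on a $d$-dimensional symmetric space of non-compact type, is at least a constant times $n^{-2\alpha/(2\alpha+d)}$. The proof covers every real $\alpha>0$, every radius, and every neighbourhood of every density in the ball. We take the unknown density to be an average of $2n$ heat kernels with random centres. A sample of size $n$ leaves at least $n$ of the kernels unused, and these can be redrawn without changing the data. No mesh, divergence estimate or testing lemma is needed.
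\end{abstract}

\section{Introduction}

Hyperbolic spaces and other symmetric spaces of non-compact type serve as sample spaces for latent positions in networks \cite{Krioukov} and for electrical impedances \cite{Huckemann}. On such a space $\X$, of dimension $d$, Asta \cite{Asta21} constructed a kernel density estimator with risk $O(n^{-2\alpha/(2\alpha+d)})$ under a Sobolev constraint of order $\alpha$. The main theorem of \cite{Asta24} is the matching lower bound. This note proves it by a simpler route, in a form that also localizes it.

\begin{thm}\label{thm:lb}
Suppose that we are given
\begin{enumerate}
  \item real numbers $Q>0$ and $\alpha>0$;
  \item a symmetric space $\X$ of non-compact type and dimension $d$;
  \item a density $f\in L_2(\X)$ with $\|\Delta^{\alpha/2}f\|_2\le Q$;
  \item a radius $\varepsilon\in(0,\infty]$.
\end{enumerate}
Let $\F$ be the set of densities $g\in L_2(\X)$ with $\|\Delta^{\alpha/2}g\|_2\le Q$ and $\|\Delta^{\alpha/2}(g-f)\|_2\le\varepsilon$. For some $K>0$ and all $n\ge1$,
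\[
  \inf_{\hat f}\ \sup_{g\in\F}\ \E_g\|\hat f-g\|_2^2\ \ge\ K\,n^{-2\alpha/(2\alpha+d)} .
\]
Here $\hat f$ ranges over all estimators that use $n$ independent observations from $g$.
\end{thm}

The case $\varepsilon=\infty$ is \cite[Theorem 1]{Asta24}. The supremum is not printed in that statement. It has to be understood, since the constant estimator $\hat f=f$ has zero risk at $f$, and the abstract, corollary and proof in \cite{Asta24} all concern the minimax risk. Finite $\varepsilon$ gives more: the bound already holds arbitrarily close to the given $f$, even if $f$ lies on the boundary of the ball.

Earlier arguments follow the Euclidean pattern of \cite[Chapter 24]{vdV}. In \cite{Asta24}, a mesh is carried to $\X$ by the exponential map, bumps are rescaled through the Helgason--Fourier transform, and Assouad's lemma is applied with a Hellinger estimate. Kennerland \cite[Proposition 6]{Kennerland} treats compact symmetric spaces with a separated family of densities and Fano's inequality. A lower bound for deconvolution on the hyperbolic plane appears in \cite{Huckemann}. An early version of \cite{Asta21} proposed a direct reduction to $\mathbb{R}^d$ \cite[Section 5.3]{Asta14}, but it uses a Euclidean open subset of $\X$, which curvature rules out.

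We instead let the unknown density itself be a kernel density estimate, built from $2n$ hidden random points. This removes the three tasks of a mesh argument.
\begin{enumerate}
  \item An average of densities is a density. So there are no bumps to place, normalize or keep from turning the density negative.
  \item Independent centred vectors are orthogonal on average in every Hilbert norm. So we need the Sobolev norm of only one kernel, and the non-locality of $\Delta^{\alpha/2}$ plays no role.
  \item The two densities that we compare generate the very same sample. So there is no distance between sampling distributions to estimate, and no use for the lemmas of Assouad, Fano or Le Cam.
\end{enumerate}
The only substantial estimate that we quote is the classical size $t^{-d/2}$ of the heat kernel on the diagonal. The statistical argument is given in full.

The ingredients have precedents. That $n$ observations miss half of $2n$ objects is the idea behind the no-free-lunch theorem of learning theory \cite[Theorem 5.1]{SSBD}. Random kernel mixtures are familiar as Bayesian priors \cite{Lo}. Passing to an independent copy is the usual symmetrization device, and comparing second and fourth moments is the method of Paley and Zygmund \cite{Kahane}. We have not found them combined in this way to bound the risk over a smoothness class.

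Every Sobolev ball contains a density (Lemma \ref{lem:heat}), so taking $\varepsilon=\infty$ in Theorem \ref{thm:lb} gives the following.

\begin{cor}
For all $Q,\alpha>0$, the minimax risk over the densities $g\in L_2(\X)$ with $\|\Delta^{\alpha/2}g\|_2\le Q$ is at least a positive constant times $n^{-2\alpha/(2\alpha+d)}$. In particular, the estimator of \cite{Asta21} is rate-optimal whenever the upper bound of that paper applies.
\end{cor}

\section{Background}

\subsection{Risk and Random Sums}

Functions are real-valued, and densities are taken with respect to Riemannian volume. An \emph{estimator} is a measurable map $\hat f:\X^n\to L_2(\X)$. The \emph{minimax risk} of a class $\F$ of densities is
\[
  R_n(\F)=\inf_{\hat f}\sup_{g\in\F}\E_g\|\hat f-g\|_2^2 .
\]
It is non-increasing in $n$, because an estimator may ignore observations. We will use one standard moment computation.

\begin{lem}\label{lem:moments}
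Let $Z_1,\dots,Z_m$ be i.i.d.\ mean-zero random vectors in a separable real Hilbert space, with $\|Z_i\|^2\le B$ for a constant $B$. Their sum $S$ satisfies
\[
  \E\|S\|^2=m\,\E\|Z_1\|^2,\qquad \E\|S\|^4\le 3m^2B^2 .
\]
\end{lem}

\begin{proof}
Expand $\|S\|^2=\sum\langle Z_i,Z_j\rangle$ and $\|S\|^4=\sum\langle Z_i,Z_j\rangle\langle Z_k,Z_l\rangle$. A term in which some index occurs exactly once has mean zero. This leaves the $m$ diagonal terms of the first sum. It leaves at most $3m^2$ terms of the second, each at most $B^2$.
\end{proof}

\subsection{Symmetric Spaces}

A symmetric space $\X$ of non-compact type is a complete Riemannian manifold whose isometries act transitively. We give its Laplace--Beltrami operator $\Delta$ the sign that makes it non-negative. The Helgason--Fourier transform turns $\Delta$ into multiplication by $|\lambda|^2+|\rho|^2$, where $\lambda$ is the real frequency and $\rho\ne0$ is the half-sum of the positive roots \cite[Chapter III]{Helgason}. Thus the spectrum of $\Delta$ lies in $[|\rho|^2,\infty)$.

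We define $\Delta^{\alpha/2}$ by the spectral theorem. This is the operator of \cite{Asta24}, whose frequency variable corresponds to $i\lambda$. Its domain $H^\alpha$ is a separable Hilbert space, continuously embedded in $L_2(\X)$, with norm
\[
  \|v\|_{H^\alpha}=\|\Delta^{\alpha/2}v\|_2 .
\]

\subsection{The Heat Kernel}

Let $p_t(y,x)$ be the integral kernel of $e^{-t\Delta}$, and write $p_t^y=p_t(y,\cdot)$. We use two classical facts.
\begin{enumerate}
  \item[(H1)] The kernel is smooth, symmetric and invariant under isometries. Each $p_t^y$ is a density in $L_2(\X)$, and $e^{-s\Delta}p_t^y=p_{s+t}^y$. See \cite{Grigoryan,AnkerJi}.
  \item[(H2)] For a fixed $y$, the quantity $t^{d/2}p_t(y,y)$ lies between two positive constants for $0<t\le2$. This follows from the asymptotic formula $p_t(y,y)\sim(4\pi t)^{-d/2}$ as $t\to0$ \cite[Chapter 5]{Hsu}. It is also a special case of the estimates in \cite{AnkerJi}.
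\end{enumerate}
By (H1), the operator $e^{-t\Delta}$ sends densities to densities, and
\[
  b_t:=\|p_t^y\|_2^2=p_{2t}(y,y)
\]
does not depend on $y$.

\begin{eg}
On the hyperbolic plane $\HH$, the inversion formula \cite[(2.10)]{Huckemann} gives
\[
  b_t=\frac1{2\pi}\int_0^\infty e^{-2t(\lambda^2+1/4)}\,\lambda\tanh(\pi\lambda)\,d\lambda\ \sim\ \frac1{8\pi t}\qquad(t\to0).
\]
\end{eg}

\begin{lem}\label{lem:heat}
There are constants $c,C>0$ such that, for all $y\in\X$ and $0<t\le1$,
\[
  b_t\ge c\,t^{-d/2},\qquad \|p_t^y\|_{H^\alpha}^2\le C\,t^{-\alpha-d/2}.
\]
Moreover, $\|p_t^y\|_{H^\alpha}\to0$ as $t\to\infty$.
\end{lem}

\begin{proof}
Since $p_t^y=e^{-t\Delta/2}p_{t/2}^y$, the spectral theorem gives, for every $t>0$,
\[
  \|p_t^y\|_{H^\alpha}^2\le\Big(\sup_{\xi\ge0}\xi^\alpha e^{-t\xi}\Big)\,b_{t/2}\le(\alpha/t)^\alpha\,b_{t/2}.
\]
Both bounds now follow from (H2). The limit follows because the operators $e^{-s\Delta}$ are contractions, so that $b_t$ is non-increasing.
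\end{proof}

\section{Main Proof}

We first move $f$ away from the boundary of the Sobolev ball. For $s>0$, the density $u=e^{-s\Delta}f$ satisfies $\|u\|_{H^\alpha}\le e^{-s|\rho|^2}Q<Q$, and it tends to $f$ in $H^\alpha$ as $s\to0$. Fix $s\in(0,1]$ with $\|u-f\|_{H^\alpha}<\varepsilon$. By the triangle inequality, there is an $\eta>0$ such that
\begin{equation}\label{eq:room}
  \text{every density $g$ with $\|g-u\|_{H^\alpha}\le\eta$ belongs to $\F$.}
\end{equation}
Define $t=t_n$ by
\begin{equation}\label{eq:t}
  t^{\alpha+d/2}=\frac{12C}{\eta^2n}.
\end{equation}
As $n\to\infty$, we have $t\to0$ and $b_t\to\infty$. Choose $n_0$ so that, for all $n\ge n_0$,
\begin{equation}\label{eq:large}
  t<s\qquad\text{and}\qquad\|u\|_2^2\le b_t/4 .
\end{equation}

Fix $n\ge n_0$. Draw $Y_1,\dots,Y_{2n}$ independently from the density $e^{-(s-t)\Delta}f$, and put
\[
  \phi_j=p_t^{Y_j},\qquad G=\frac1{2n}\sum_{j=1}^{2n}\phi_j .
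\]
Then $G$ is a random density. The $\phi_j$ are bounded i.i.d.\ random vectors in $H^\alpha$, with $\|\phi_j\|_2^2=b_t$ and
\[
  \E\phi_j=e^{-t\Delta}e^{-(s-t)\Delta}f=u .
\]

\begin{lem}\label{lem:smooth}
$\PP(G\notin\F)\le1/24$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:moments} in $H^\alpha$, Lemma \ref{lem:heat} and \eqref{eq:t},
\[
  \E\|G-u\|_{H^\alpha}^2
  =\frac{\E\|\phi_1\|_{H^\alpha}^2-\|u\|_{H^\alpha}^2}{2n}
  \le\frac{C\,t^{-\alpha-d/2}}{2n}
  =\frac{\eta^2}{24}.
\]
Apply Markov's inequality and \eqref{eq:room}.
\end{proof}

\begin{lem}\label{lem:risk}
$R_n(\F)\ge b_t/(32n)$.
\end{lem}

\begin{proof}
Fix an estimator $\hat f$, and let $R=\sup_{g\in\F}\E_g\|\hat f-g\|_2^2$.

\emph{Sampling.} Draw labels $I_1,\dots,I_n$ uniformly from $\{1,\dots,2n\}$, independently of each other and of the $\phi_j$. Given the labels and the $\phi_j$, draw $X_1,\dots,X_n$ independently, with $X_k$ drawn from $\phi_{I_k}$. Given the $\phi_j$ alone, the $X_k$ are i.i.d.\ with density $G$. Hence $T=\hat f(X_1,\dots,X_n)$ satisfies
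\begin{equation}\label{eq:bayes}
  \E\big[\mathbf 1_{\{G\in\F\}}\|T-G\|_2^2\big]\le R .
\end{equation}

\emph{Resampling.} At least $n$ indices do not occur as labels. Let $J$ consist of the $n$ smallest of them. Let $\phi_1',\dots,\phi_{2n}'$ be i.i.d.\ copies of $\phi_1$, independent of everything so far. Form $G'$ from $G$ by replacing $\phi_j$ with $\phi_j'$ for each $j\in J$, so that
\[
  G-G'=\frac S{2n},\qquad S=\sum_{j\in J}Z_j,\qquad Z_j=\phi_j-\phi_j' .
\]
Given the labels, the families $(\phi_j)_{j\in J}$ and $(\phi_j')_{j\in J}$ have the same law, and each is independent of $\big(X_1,\dots,X_n,(\phi_j)_{j\notin J}\big)$. Therefore $(T,G')$ has the same law as $(T,G)$, and both \eqref{eq:bayes} and Lemma \ref{lem:smooth} hold for $G'$ too.

Let $A$ be the event that $G$ and $G'$ both lie in $\F$. Then $\PP(A^c)\le1/12$. Integrating $\|G-G'\|_2^2\le2\|T-G\|_2^2+2\|T-G'\|_2^2$ over $A$ gives
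\begin{equation}\label{eq:pair}
  \E\big[\mathbf 1_A\|S\|_2^2\big]\le16n^2R .
\end{equation}

\emph{Size of the change.} The $Z_j$ are i.i.d.\ with mean zero and are independent of $J$, so $S$ has the law of $Z_1+\dots+Z_n$. Densities are non-negative, so
\[
  \|Z_j\|_2^2=2b_t-2\langle\phi_j,\phi_j'\rangle\le2b_t .
\]
By \eqref{eq:large}, we also have $\E\|Z_j\|_2^2=2b_t-2\|u\|_2^2\ge\frac32b_t$. Lemma \ref{lem:moments} in $L_2(\X)$ now gives
\[
  \E\|S\|_2^2\ge\tfrac32nb_t,\qquad \E\|S\|_2^4\le12n^2b_t^2 .
\]
By the Cauchy--Schwarz inequality,
\[
  \E\big[\mathbf 1_A\|S\|_2^2\big]
  \ge\E\|S\|_2^2-\sqrt{\PP(A^c)\,\E\|S\|_2^4}
  \ge\tfrac32nb_t-nb_t=\tfrac12nb_t .
\]
Comparing this with \eqref{eq:pair} yields $R\ge b_t/(32n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
For $n\ge n_0$, Lemma \ref{lem:risk}, Lemma \ref{lem:heat} and \eqref{eq:t} give
\[
  R_n(\F)\ge\frac{c\,t^{-d/2}}{32n}
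  =\frac c{32}\Big(\frac{\eta^2}{12C}\Big)^{d/(2\alpha+d)}\,n^{-2\alpha/(2\alpha+d)} .
\]
For $n<n_0$ we have $R_n(\F)\ge R_{n_0}(\F)>0$. Decreasing the constant therefore gives the bound for every $n\ge1$.
\end{proof}

\end{document}
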